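\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}
\DeclareMathOperator{\tow}{tow}

\title{How Accurate Must an Information State Be?\\
Tower and Doubly Exponential Bounds for Iterated Trust-Region Meta RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common approach to meta reinforcement learning (meta RL) alternates between learning a representation of the history and improving a policy on top of it. Choshen and Tamar showed that if the representation loses at most $\epsilon$ nats about the next state and reward, then one trust-region step is nearly optimal once $\epsilon$ is exponentially small in the horizon $T$. We determine how small $\epsilon$ must be, in the worst case, for the \emph{repeated} scheme to come within a small constant of the Bayes-optimal return. We study their idealized scheme, which performs exact dynamic programming in a fixed per-history trust region, on finite problems and from the uniform policy. With on-policy data, a KL trust region and up to $T$ actions, the necessary and sufficient value of $1/\epsilon$ is a tower of exponentials of height $\Theta(T)$, although $O(T)$ iterations suffice when $\epsilon=0$. With probability ratios confined to $[1/\alpha,\beta]$ and a fixed number of actions, it is $\exp(\Theta(\rho^T))$, where $\rho=1+\log\alpha/\log\beta$. The lower bounds use two tasks and a learner that drops one bit of memory when that bit is worth at most $\epsilon$. A replay buffer reduces $1/\epsilon$ to $A^{\Theta(T)}$ for $A$ actions, and we determine the required buffer length up to a constant factor.
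\end{abstract}

\section{Introduction}

A meta RL agent is trained on a distribution of tasks and evaluated on a new one, whose identity it must infer while acting. The best possible behavior, the \emph{Bayes-optimal} policy, generally depends on everything the agent has seen. Methods such as VariBAD \citep{zintgraf} and ContraBAR \citep{ct} compress this history into a recurrent representation that is trained to predict the future, and feed the representation to a policy optimizer. The two components are trained in alternation, so the policy decides which data the representation sees.

\citet{ct} give two guarantees for ContraBAR. Their Theorem 4.3 says that an exact minimizer of the contrastive loss is sufficient for control when the data cover every history. Their Theorem 4.5 allows the representation to lose $\epsilon$ nats about the next state and reward, on data from the current policy. It says that one improvement step with probability ratios at most $\beta$ is within
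\begin{equation}\label{eq:onestep}
\epsilon^{1/3}R_{\max}T^2\big(\sqrt2+4\beta^T\big)
\end{equation}
of the best such step, where $R_{\max}$ bounds the rewards. The benchmark here is the best policy in the trust region. A natural strengthening would repeat the step and compare with the Bayes-optimal policy. One might expect an exponentially small $\epsilon$ to be enough again, since the uniform policy tries every sequence of $T$ actions with probability $A^{-T}$.

We show that it is far from enough, because of a feedback between the two components. A good action can look bad until the behavior that should follow it has been learned, and meanwhile its probability falls. Information that is needed only to predict the outcome of this action then becomes almost worthless on the data, and may be dropped. Without that information the action looks bad forever. The required accuracy therefore depends on how long the wait can last, and on how far a probability can fall during it.

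Our results, summarized in Table~\ref{tab}, are for the idealized scheme of \citet{ct}, repeated from the uniform policy with a fixed trust region. Our first contribution concerns KL trust regions with up to $T$ actions. The exact scheme needs only $O(T)$ iterations, yet with on-policy data the required $1/\epsilon$ is a tower of height $\Theta(T)$. Our second contribution is the corresponding rate for two-sided ratio trust regions, which is doubly exponential. In the failing run, the one-step losses bounded by \eqref{eq:onestep} sum to $O(\epsilon)$ over \emph{all} iterations, so no sharpening of \eqref{eq:onestep} could rule the failure out. Our third contribution concerns replay. The ContraBAR algorithm keeps a buffer of old trajectories, which plays no part in \eqref{eq:onestep}. We show that a long enough buffer removes both blow-ups, and that one shorter by a constant factor removes neither.

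\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Trust region & Actions $A$ & Short buffer & Long buffer & Critical length\\
\midrule
KL & $T$ & $\tow(\Theta(T))$ & $A^{\Theta(T)}$ & $\Theta(T)$\\
R\'enyi, order in $(1,\infty)$ & $T$ & $\exp(\exp(\Theta(T)))$ & $A^{\Theta(T)}$ & $\Theta(T)$\\
Ratio in $[1/\alpha,\beta]$ & fixed & $\exp(\Theta(\rho^T))$ & $A^{\Theta(T)}$ & $\Theta(\rho^T)$\\
\bottomrule
\end{tabular}
\caption{The worst-case value of $1/\epsilon$ that is necessary and sufficient for reaching a $\delta$-optimal policy, for fixed $\delta\in(0,3/8)$. Buffer length is measured in iterations, and $\rho=1+\log\alpha/\log\beta$.}
\label{tab}
\end{table}

\section{Background and Problem Formulation}

\subsection{Meta RL}

A \emph{problem} consists of finite state and action sets, an initial state, a horizon $T$, and a prior over finitely many MDPs, called tasks. Rewards lie in $[-1,1]$. The task is drawn once and is hidden from the agent. We write $y_t=(r_t,s_{t+1})$ for the outcome of action $a_t$, and define histories by $h_0=s_0$ and $h_{t+1}=(h_t,a_t,y_t)$. We only consider histories that have positive probability under some policy.

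Averaging over the posterior on tasks gives a kernel $P(y\mid h,a)$ that does not depend on the policy. A history-dependent policy $\pi$ has value functions $V^\pi,Q^\pi$ and return $J(\pi)=\E^\pi\sum_{t<T}r_t$. We fix a deterministic Bayes-optimal policy $\pi^*$, with value function $V^*$. A policy is \emph{$\delta$-optimal} if $J(\pi)\ge J(\pi^*)-\delta$.

\subsection{Approximate Information States}

A \emph{representation} is a recurrent encoding of the history, $c_{t+1}=\phi_t(c_t,a_t,y_t)$, with $c_0$ fixed. Let $\D$ be a mixture of the trajectory distributions of several policies, and let $\hat P_t(y\mid c,a)$ be the law of $y_t$ given $(c_t,a_t)=(c,a)$ under $\D$. The \emph{gap} of the representation under $\D$ is the maximum over $t$ of
\begin{equation}\label{eq:gap}
I(y_t;h_t\mid a_t)-I(y_t;c_t\mid a_t)=I(y_t;h_t\mid c_t,a_t)
=\E_{\D}\,\mathrm{KL}\big(P(\cdot\mid h_t,a_t)\,\|\,\hat P_t(\cdot\mid c_t,a_t)\big).
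\end{equation}
Assumption 4.4 of \citet{ct} is that the gap under the current policy is at most $\epsilon$.

\subsection{Trust Regions}

A trust region assigns to each action distribution $p$ a set $\B(p)$ of allowed successors. For $\alpha,\beta\in(1,\infty)$, the \emph{ratio} region is
\[
\B(p)=\{p': p(a)/\alpha\le p'(a)\le\beta p(a)\text{ for all }a\}.
\]
It idealizes the clipping in PPO \citep{ppo}. For a radius $\kappa>0$ and an order $\gamma\in[1,\infty)$, the \emph{R\'enyi} region is $\B(p)=\{p':D_\gamma(p\|p')\le\kappa\}$, where
\[
D_1(p\|p')=\sum_a p(a)\log\frac{p(a)}{p'(a)},\qquad
D_\gamma(p\|p')=\frac1{\gamma-1}\log\sum_a p(a)^\gamma p'(a)^{1-\gamma}\quad(\gamma>1).
\]
The case $\gamma=1$ is the \emph{KL} region, with its arguments ordered as in TRPO \citep{trpo}. All these regions preserve full support.

Logarithms are natural. We set $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$, rounding real arguments down.

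\section{Related Work}

\citet{ais} bound the value lost by an approximate information state whose error is small at every history. \citet{ct} replace this by an error averaged over the current policy, and \citet{jeong} also bound a value loss by an averaged conditional mutual information. For a fixed data distribution and bounded scores, \citet{oko} and \citet{linmei} show that near-minimizers of the InfoNCE loss \citep{cpc} are approximately sufficient. These bounds concern one representation at a time. We know of no earlier upper or lower bound on the accuracy that the repeated scheme requires.

The work closest in spirit is that of \citet{suau} on \emph{policy confounding}. They show that a representation that suffices on the trajectories of one policy can omit variables that are needed elsewhere. They also point out that this may stall learning, and that replay helps only when the buffer is large. The qualitative feedback that we exploit is thus theirs, and, like them, we use an initial clue in the manner of the T-maze of \citet{bakker}. What we add are matching rates for the accuracy and the buffer length.

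Another line of work studies policy optimization without representation learning. \citet{li} prove that softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations for effective horizon $H$. They use a chain in which each state waits for its predecessor and amplifies the delay, and our construction for ratio regions adapts this idea. \citet{wang} observe that ratio clipping hinders the recovery of unlikely actions, \citet{ppoclip} prove global convergence results for PPO-Clip, and \citet{collapse} study the collapse of coverage in post-training. In our setting the exact scheme always reaches a near-optimal policy, for KL regions quickly, and the permanent failure is caused by the representation. Our upper bounds use the simulation lemma \citep{ks} and the mixture step of \citet{cpi}.

\section{Main Results}

We first define the scheme and the family of problems behind the lower bounds. We then state the theorems with proof sketches. Complete proofs are in Appendix~\ref{app}.

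\subsection{The Iterated Scheme}

\begin{definition}[$\epsilon$-run]\label{def:run}
Fix a trust region $\B$ and a buffer length $W\in\{1,2,\dots,\infty\}$. An $\epsilon$-run starts from the uniform policy $\pi_0$. Iteration $k=1,2,\dots$ has three steps.
\begin{enumerate}
\item Let $\D_k$ be the uniform mixture of the trajectory distributions of $\pi_i$ for $\max(0,k-W)\le i\le k-1$.
\item Choose any representation whose gap under $\D_k$ is at most $\epsilon$, and for which $\pi_{k-1}(\cdot\mid h_t)$ depends on $h_t$ only through $c_t$.
\item With $\hat P$ computed from $\D_k$ and $\hat V_T=0$, solve
\begin{equation}\label{eq:dp}
\begin{split}
\hat Q_t(c,a)&=\sum_{y=(r,s')}\hat P_t(y\mid c,a)\big[r+\hat V_{t+1}(\phi_t(c,a,y))\big],\\
\hat V_t(c)&=\max_{p\in\B(\pi_{k-1}(\cdot\mid c))}\sum_a p(a)\hat Q_t(c,a),
\end{split}
\end{equation}
and let $\pi_k$ play a maximizer at each $t$ and $c$.
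\end{enumerate}
\end{definition}

For $W=1$, an iteration is the step analyzed by \citet{ct}, up to the choice of $\B$. Their theorem bounds the ratio only from above, which corresponds to $\alpha=\infty$. We take $\alpha<\infty$ because the one-sided scheme can fail even with exact values (Appendix~\ref{app:last}). The full history is always an allowed choice in step 2, so a run can always continue.

\begin{definition}[Critical accuracy]
Fix $\delta\in(0,3/8)$ and a trust region. We let $\epsilon^*(T,A,W)$ be the supremum of all $\epsilon$ such that, on every problem with horizon $T$ and at most $A$ actions, every $\epsilon$-run with buffer length $W$ contains a $\delta$-optimal policy.
\end{definition}

Asymptotic statements are for large $T$. Their constants may depend on $\delta$, on the parameters of the trust region, and on $A$ when $A$ is fixed. They do not depend on $W$ or on the numbers of states and tasks.

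\subsection{The Door Problem}\label{sec:door}

A \emph{ladder} is an MDP with states $x_0,\dots,x_n$ and an absorbing sink with zero reward. At $x_0$, every action pays $1$ and leads to the sink. At $x_j$ for $j\ge1$, one action $\go$ pays $-\Delta_j$ and leads to $x_{j-1}$, while one or more $\stp$ actions pay $0$ and lead to the sink. The tolls satisfy $\Delta_j\ge0$, $\Delta_n>0$ and $\sum_j\Delta_j\le1/4$. The states $x_1,\dots,x_{n-1}$ may have further actions, called \emph{decoys}, which lead to lower states or to the sink. We call $x_n$ the \emph{door}.

The \emph{exact run} on a ladder applies \eqref{eq:dp} with $c_t=s_t$ and the true kernel, and keeps the old distribution when all actions are tied. For R\'enyi regions, and for ratio regions with two actions, the maximizer is otherwise unique. Let $w_j(k)$ be the value of $x_j$ under the $k$-th policy of this run, and let $p_j(k)$ be its probability of $\go$. The value of $\go$ is
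\[
G_j(k)=w_{j-1}(k)-\Delta_j .
\]
These quantities depend only on the part of the ladder up to $x_j$. We require $w_j(k)\le1$, which is automatic without decoys. We say that $x_j$ is \emph{blocked until $\tau$} if $G_j(k)<0$ for all integers $1\le k\le\tau$. Let $z_k$ be the probability of $\go$ at the door after $k$ consecutive maximal decreases from the uniform distribution.

From a ladder we build a \emph{door problem}, with two equally likely tasks and horizon $T=n+3$. Whatever the agent does, the first transition leads to one of two clue states, which reveals the task, and the second leads to the door. Both pay $0$. In task 1 the agent then faces the ladder. In task 0, $\go$ at the door pays $-1$ and leads to the sink. An agent that remembers the clue can earn at least $\frac12\cdot\frac34=\frac38$.

\begin{lemma}\label{lem:trap}
Take a R\'enyi region, or a ratio region with two actions. Suppose that the door is blocked until an integer $\tau\ge W$, and that $\epsilon\ge z_{\tau+1-W}$. Consider the learner that uses the current state alone as its representation whenever this has gap at most $\epsilon$, and otherwise uses the state and the clue. If ties keep the old policy, it produces an $\epsilon$-run on the door problem with $J(\pi_k)\le0$ for every $k$.
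\end{lemma}

A lower bound thus follows from any ladder whose door stays blocked for a long time.

\subsection{Accuracy under KL and R\'enyi Trust Regions}

\begin{theorem}\label{thm:kl}
Fix a R\'enyi region of order $\gamma\ge1$ and radius $\kappa>0$. There is $b>0$ such that for $W\le bT$,
\[
\frac1{\epsilon^*(T,T,W)}=
\begin{cases}
\tow(\Theta(T)),&\gamma=1,\\
\exp(\exp(\Theta(T))),&\gamma>1.
\end{cases}
\]
An accuracy of this form suffices for every $W$, and gives a $\delta$-optimal policy at an iteration $K=O(T)$. With only two actions and $\gamma=1$, we still have $1/\epsilon^*(T,2,1)\ge\tow(\Omega(T/\log T))$.
\end{theorem}

We sketch the lower bound. One KL step can lower a probability $z$ to $ze^{-\kappa/z}$, so $k$ blocked iterations produce a tower of height $\Omega(k)$. The difficulty is to block the door for $\Omega(T)$ iterations. The recursion \eqref{eq:dp} updates all states in one backward sweep, and a state that has just become unblocked passes a constant fraction of its gain upward. Tolls of order $1/T$ therefore halt the gain only after about $\log T$ states, which gives the two-action bound.

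To remove the logarithm we give each state a sequence of decoys. As the gain approaches, a new decoy becomes slightly better than $\go$ at each iteration. It absorbs the probability that $\go$ would have received, and then hardly improves further. Such a decoy needs a clock, meaning a state whose value jumps by a constant at a prescribed iteration. We prove that the lower part of the ladder always contains the clock that is needed, so the ladder can be built inductively.

\subsection{Accuracy under Ratio Trust Regions}

Let $\pi_k^+$ be the policy that \eqref{eq:dp} would produce from $\pi_{k-1}$ using the full history. Then $J(\pi_k^+)-J(\pi_k)$ is the one-step loss studied by \citet{ct}.

\begin{theorem}\label{thm:ratio}
Fix a ratio region with $\alpha,\beta\in(1,\infty)$ and an integer $A\ge2$, and let $\rho=1+\log\alpha/\log\beta$. There is $b>0$ such that for $W\le b\rho^T$,
\[
\frac1{\epsilon^*(T,A,W)}=\exp\big(\Theta(\rho^T)\big).
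\]
An accuracy of this form suffices for every $W$, and gives a $\delta$-optimal policy at an iteration $K=O(\rho^T)$. The failing $\epsilon$-runs in the lower bound satisfy $\sum_{k\ge1}\big[J(\pi_k^+)-J(\pi_k)\big]=O(\epsilon)$.
\end{theorem}

When $\alpha=\beta$, the rate is $\exp(\Theta(2^T))$ for every fixed width of the region. For the lower bound, a state that was blocked for $\tau$ iterations needs about $(\rho-1)\tau$ more to recover, and it blocks the next state in the meantime. For the upper bound, a worst-case change of measure would cost an extra factor of $T$ in the exponent. We avoid it by following $\pi^*$ backward in time, and charging each history only for errors made during the iterations in which we need its value to improve.

\subsection{Accuracy with a Long Replay Buffer}

\begin{theorem}\label{thm:replay}
In the settings of Theorem~\ref{thm:kl} (with $A=T$) and Theorem~\ref{thm:ratio}, there is a constant $b'$ such that
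\[
1/\epsilon^*(T,A,W)=A^{\Theta(T)}
\]
whenever $W\ge b'T$ and $W\ge b'\rho^T$, respectively.
\end{theorem}

Such a buffer holds the data of $\pi_0$ until a good policy is reached. The remaining exponential is the usual cost of uniform exploration.

\subsection{Scope of the Lower Bounds}

\paragraph{Contrastive loss.}
The lower bounds also hold when accuracy is measured by the excess one-step InfoNCE loss, with any number of negatives drawn from independent trajectories. Place the positive at a uniformly random position $\iota$ in the list $Y$ of candidates. The infimum of the loss over critics that see $(c_t,a_t)$ is $H(\iota\mid Y,c_t,a_t)$. Its excess over the infimum for the full history is
\[
I(\iota;h_t\mid Y,c_t,a_t)\le I(\iota,Y;h_t\mid c_t,a_t)=I(y_t;h_t\mid c_t,a_t).
\]
Every representation in an $\epsilon$-run thus has excess loss at most $\epsilon$ at each time step.

\paragraph{Limitations.}
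The lower bounds describe what a bound on the gap can guarantee. They do not say that every learner fails: one that never discards the clue is not trapped. The scheme constrains every history separately and maximizes exactly. We make no claim about constraints averaged over states, entropy bonuses, or gradient-based updates.

\section{Conclusions}

For the idealized ContraBAR scheme with on-policy data, extending the one-step guarantee to Bayes optimality requires doubly exponential accuracy under two-sided ratio constraints. Under KL constraints it requires a tower, of linear height when $T$ actions are allowed. These accuracies also suffice. A sufficiently long replay buffer brings both down to $A^{-\Theta(T)}$, which gives the buffer in ContraBAR a role that a one-step analysis cannot reveal. For KL regions with two actions, our bounds leave the height between $\Omega(T/\log T)$ and $O(T)$.

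\appendix
\section{Theorem Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:trap}}

Call the two representations \emph{memoryless} and \emph{informed}. Both are recurrent, and the informed one has gap $0$. We show by induction that $\pi_k$ depends only on the state, agrees with the exact run below the door, and plays $\go$ at the door with probability $z_k$.

Suppose that this holds for $\pi_0,\dots,\pi_{k-1}$. Then $\pi_{k-1}$ is a function of either representation. At all times other than $t=2$, the kernel $P(\cdot\mid h_t,a_t)$ is determined by $(s_t,a_t)$. At $t=2$, the task is uniform and independent of $a_2$ under $\D_k$. The outcome $y_2$ reveals the task if $a_2=\go$, and is constant otherwise. The memoryless gap is therefore $\bar z_k\log2$, where $\bar z_k$ is the average of $z_i$ over the buffer. Since $z_i$ is nonincreasing, for $k>\tau$ we have $\bar z_k\le z_{\tau+1-W}\le\epsilon$. The informed representation is thus used only when $k\le\tau$.

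With either representation the model is exact below the door, so $\pi_k$ agrees with the exact run there. At the start, the clue states and the sink, all actions are tied. At the door, $\stp$ has value $0$, and the model value of $\go$ is as follows.
\begin{itemize}
\item With the memoryless representation, it is $(G_n(k)-1)/2\le-\Delta_n/2$.
\item With the informed representation in task 0, it is $-1$.
\item With the informed representation in task 1, it is $G_n(k)$, which is negative since $k\le\tau$.
\end{itemize}
In each case the maximizer is the unique allowed distribution that minimizes the probability of $\go$. This completes the induction, and $J(\pi_k)=z_k(G_n(k)-1)/2\le0$. \qed

\subsection{Properties of R\'enyi Regions}

Let $q=1-e^{-\kappa}$ and $\psi(x)=\exp(-(\kappa+1)/x)$. On $(0,1]$, the function $\psi$ is increasing and $\psi(x)\le x$.

\begin{lemma}\label{lem:renyi}
Let $\B$ be a R\'enyi region and let $p$ have full support.
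\begin{enumerate}
\item[(a)] For every action $a$, the mixture $(1-q)p+q\mathbf 1_a$ lies in $\B(p)$.
\item[(b)] If $p'\in\B(p)$, then $p'(S)\ge\psi(p(S))$ for every nonempty set $S$ of actions. If $\gamma>1$, then also $p'(a)\ge e^{-\kappa}p(a)^{\gamma/(\gamma-1)}$ for every $a$.
\item[(c)] If $Q$ is not constant, the maximizer of $\sum_ap'(a)Q(a)$ over $\B(p)$ is unique, and satisfies $p'(a)\propto p(a)(\nu-Q(a))^{-1/\gamma}$ for some $\nu>\max_aQ(a)$.
\item[(d)] Uniformly in the number of actions $A\ge2$, we have $1/z_k\ge\tow(\Omega(k))$ if $\gamma=1$, and $1/z_k\ge\exp(\exp(\Omega(k)))$ if $\gamma>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All ratios $p(a')/p'(a')$ are at most $e^\kappa$.

(b) Put $x=p(S)$ and $x'=p'(S)$. Since $D_1\le D_\gamma$, data processing gives
\[
\kappa\ge x\log(x/x')+(1-x)\log(1-x)\ge x\log(x/x')-x.
\]
Hence $x'\ge(x/e)e^{-\kappa/x}\ge\psi(x)$, using $x/e\ge e^{-1/x}$. For the second claim, keep one term of the sum defining $D_\gamma$.

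(c) This is a standard Lagrangian calculation; see \citet{filippi} for $\gamma=1$. The constraint bounds $\sum_ap(a)f(p'(a)/p(a))$, where $f(x)=-\log x$ or $f(x)=x^{1-\gamma}$. All feasible points have full support, and $p$ is strictly feasible. A maximizer therefore satisfies $\nu-Q(a)=\lambda(p'(a)/p(a))^{-\gamma}$ for some $\nu$ and some $\lambda\ge0$. Since $Q$ is not constant, $\lambda>0$. Uniqueness follows from the strict convexity of $f$.

(d) Lower the probability of $\go$ from $z$ to $z'$, and scale the other actions proportionally. For $\gamma=1$ the divergence is at most $z\log(z/z')$, so $z_{k+1}\le z_ke^{-\kappa/z_k}$. Thus $1/z_k$ grows at least geometrically. Once it exceeds a constant, two further steps take it from $x$ to at least $2^x$.

For $\gamma>1$ the sum in $D_\gamma$ is at most $z(z/z')^{\gamma-1}+1-z$. So $z_{k+1}\le z_k(1+\kappa'/z_k)^{-1/(\gamma-1)}$, where $\kappa'=e^{(\gamma-1)\kappa}-1$. Again $1/z_k$ grows at least geometrically. Once it exceeds a constant, each step multiplies $\log(1/z_k)$ by at least $1+\frac1{2(\gamma-1)}$.
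\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:kl}}

\begin{proposition}\label{prop:decoy}
For every R\'enyi region and all large $n$, there is a ladder with $n+3$ actions whose door is blocked until $\Omega(n)$.
\end{proposition}

\begin{proof}
Define the constants
\[
\mu=\psi(\psi(1/2)),\qquad \zeta=\mu/4,\qquad \chi=q^2/12,\qquad g=\max\{16/\chi,\ (1+1/\zeta)^2\}.
\]
All tolls equal $\Delta=1/(4n)$, and we take $n$ large enough that $\Delta<1/g$. In any ladder, $w_j(k)$ is nondecreasing in $k$. Indeed, by induction on $j$ every action value at $x_j$ is nondecreasing, and the previous distribution is always allowed.

We construct $x_1,\dots,x_{n-1}$ in order, maintaining two properties.
\begin{enumerate}
\item[(I)] At $x_j$ with $j\ge1$, every action other than $\go$ has value in $[-1/4,1/4]$ for all $k\ge0$.
\item[(II)] $w_j(k)\le(1-\zeta)^jg^k$ for all $k\ge1$.
\end{enumerate}
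Property (II) holds for $j=0$. Property (I) implies $-1/4-j\Delta\le w_j(k)\le1$, so $|w_j(k)|\le1$. Suppose that $x_0,\dots,x_{j-1}$ have been built and satisfy both properties.

\medskip\noindent\textbf{Step 1: finding a clock.}
We claim that if $k\ge1$ and $w_{j-1}(k-1)<1/2$, then some $i\le j-1$ satisfies
\begin{equation}\label{eq:jump}
w_i(k)-w_i(k-1)\ge\chi.
\end{equation}
Let $i\ge1$ be the least index with $w_i(k-1)<1/2$. For $1\le l\le i$, write
\[
p_l=p_l(k-1),\qquad \Gamma_l=G_l(k-1)-w_l(k-1),\qquad X_l=w_l(k)-w_l(k-1),
\]
and let $X_0=0$. We have $G_l(k-1)\ge1/2-\Delta\ge1/4$. By (I), $\go$ is a best action at $x_l$ under $\pi_{k-1}$, so $\Gamma_l\ge0$. These advantages telescope:
\[
\sum_{l=1}^i\Gamma_l=1-w_i(k-1)-i\Delta\ge\tfrac14 .
\]
Property (I) also gives $w_l(k-1)-\frac14\le p_l\big(w_{l-1}(k-1)-\frac14\big)$. Since $w_{i-1}(k-1)\ge1/2$, iterating this yields $\prod_{l=1}^{i-1}p_l\ge1/3$.

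At iteration $k$, Lemma~\ref{lem:renyi}(a) allows the mixture of the old distribution at $x_l$ with $\go$. Against the old action values, this mixture gains $q\Gamma_l$. It puts mass at least $\max(q,p_l)$ on $\go$, whose value has risen by $X_{l-1}$, and no action value has fallen. Hence
\[
X_l\ge q\Gamma_l+\max(q,p_l)X_{l-1}.
\]
Unroll this recursion, bounding the maximum below by $q$ for $l=i$ and by $p_l$ for $l<i$. We get
\[
X_i\ge q^2\Big(\prod_{l=1}^{i-1}p_l\Big)\sum_{l=1}^i\Gamma_l\ge\frac{q^2}{12},
\]
which is \eqref{eq:jump}.

\medskip\noindent\textbf{Step 2: the decoys at $x_j$.}
Let $u_k=(1-\zeta)^{j-1}g^k$, so that $G_j(k)\le u_k-\Delta$ for $k\ge1$. Call iteration $k\ge1$ \emph{masked} if $\Delta<u_k\le1/g$. The masked iterations are consecutive, and their number $N$ is at most $\log_g(4n)$.

For a masked $k$ we have $w_{j-1}(k-1)\le w_{j-1}(k)\le1/g<1/2$, so Step 1 provides an index $i$. Set
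\[
\omega=\frac{(1+\zeta)u_k}{w_i(k)-w_i(k-1)}\le\frac{2u_k}{\chi}\le\frac{u_{k+1}}8\le\frac18 .
\]
\emph{Decoy $k$} pays the fixed reward $-\omega\,w_i(k-1)$. It leads to $x_i$ with probability $\omega$, and otherwise to the sink. Its value at iteration $k'$ is $\omega(w_i(k')-w_i(k-1))$. This value is at most $0$ for $k'<k$, and equals $(1+\zeta)u_k$ for $k'=k$. Its absolute value never exceeds $2\omega\le u_{k+1}/4\le1/4$, which proves (I).

All remaining actions other than $\go$ are $\stp$ actions. Since $(1+1/\zeta)^N\le g^{N/2}\le2\sqrt n$, their number $n+2-N$ is at least $4(1+1/\zeta)^N$ for large $n$. By Lemma~\ref{lem:renyi}(c) they always have equal probabilities, each at most $\frac14(1+1/\zeta)^{-N}$.

\medskip\noindent\textbf{Step 3: the probabilities at $x_j$.}
Define the \emph{odds} of an action as its probability divided by that of one $\stp$ action. All odds start at $1$. By Lemma~\ref{lem:renyi}(c), an update multiplies the odds of an action of value $Q$ by $(\nu/(\nu-Q))^{1/\gamma}$, unless all actions are tied and nothing changes. The odds therefore do not increase when $Q\le0$. In particular, decoy $k$ has probability at most $1/4$ under $\pi_{k-1}$.

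Likewise, the odds of $\go$ do not increase while $u_k\le\Delta$. In a masked iteration we have $\nu>(1+\zeta)u_k$ and $G_j(k)\le u_k$, so these odds grow by a factor of at most $1+1/\zeta$. Hence $p_j(k)\le1/4$ for $k=0$ and for every $k$ with $u_k\le1/g$.

\medskip\noindent\textbf{Step 4: property (II).}
We must show that $w_j(k)\le(1-\zeta)u_k$ for $k\ge1$. There are four cases.
\begin{itemize}
\item If $u_k\le\Delta$, every action has value at most $0$.
\item If $k$ is masked, let $S$ contain all actions except $\go$ and decoy $k$. Actions in $S$ have value at most $u_k/4$. By Step 3, $S$ has mass at least $1/2$ under $\pi_{k-1}$, so by Lemma~\ref{lem:renyi}(b) it has mass at least $\mu$ under $\pi_k$. Thus
\[
w_j(k)\le(1-\mu)(1+\zeta)u_k+\mu u_k/4\le(1+\zeta-3\mu/4)u_k\le(1-\zeta)u_k .
\]
\item At most two iterations have $1/g<u_k\le g$. Before the first of them, the actions other than $\go$ have mass at least $3/4$, so after either of them these actions have mass at least $\mu$. Their values are at most $u_k/4$, and so $w_j(k)\le(1-3\mu/4)u_k\le(1-\zeta)u_k$.
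\item If $u_k>g$, then $w_j(k)\le1\le(1-\zeta)u_k$.
\end{itemize}
This completes the construction. At the door, $G_n(k)\le(1-\zeta)^{n-1}g^k-1/(4n)$. This is negative for all $k$ up to a positive constant times $n$.
\end{proof}

Now take $T=n+3$, and let the integer $\tau=\Omega(T)$ be given by Proposition~\ref{prop:decoy}. If $W\le\tau/2$, Lemma~\ref{lem:trap} gives $\epsilon^*(T,T,W)\le z_{\lceil\tau/2\rceil}$, because $J(\pi^*)\ge3/8>\delta$. Lemma~\ref{lem:renyi}(d) then gives both lower bounds.

For two actions, use no decoys and tolls $1/(4n)$. Then $G_{j+1}(k)=p_j(k)G_j(k)-1/(4n)$. Suppose that $x_j$ is blocked until an integer $\tau\ge0$. Then so is every higher state. For $l\ge j$ we therefore have $p_l(\tau)\le1/2$, and $p_l(\tau+1)\le1-\mu$ by Lemma~\ref{lem:renyi}(b). It follows that
\[
G_{j+L}(\tau+1)\le(1-\mu)^L-1/(4n)<0
\]
for some $L=O(\log n)$. Starting from $j=1$ and $\tau=0$, we find that the door is blocked until $\lfloor(n-1)/L\rfloor$. Lemmas~\ref{lem:trap} and \ref{lem:renyi}(d) finish the proof. \qed

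\subsection{The Lower Bound in Theorem~\ref{thm:ratio}}

We use two actions. A maximal decrease either divides the probability $z$ of $\go$ by $\alpha$, or multiplies $1-z$ by $\beta$. Since $z_0=1/2$, the latter happens at most $\log_\beta2$ times in total. Using $\alpha=\beta^{\rho-1}$, we obtain
\begin{equation}\label{eq:z}
z_{k+i}\le2^{\rho-1}\alpha^{-i}z_k,\qquad\text{and in particular}\qquad z_k\le2^{\rho-2}\alpha^{-k}.
\end{equation}
Define
\[
v_i=\rho+\log_\beta\big(2^\rho(i+1)(i+2)\big),\qquad
\tau_1=1+\sum_{i\ge1}v_i\rho^{-i},\qquad
\tau_{i+1}=\rho\tau_i-v_i .
\]
Then $\tau_{i+1}=\rho^i\big(\tau_1-\sum_{l\le i}v_l\rho^{-l}\big)\ge\rho^i$. Let $L=\lceil5\alpha^{\tau_1}\rceil$, a constant, and take $n>L$. Set $\Delta_j=0$ for $j\le L$, and $\Delta_{L+i}=1/(4i(i+1))$ for $i\ge1$. These tolls sum to at most $1/4$.

We claim that $x_{L+i}$ is blocked until $\tau_i$. The probability of $\stp$ under $\pi_k$ is always at least $\alpha^{-k}/2$. For $k\le\tau_1$ this gives
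\[
G_{L+1}(k)\le(1-\alpha^{-k}/2)^L-1/8\le e^{-5/2}-1/8<0,
\]
which proves the claim for $i=1$.

Suppose that it holds for $i$, and put $j=L+i$ and $\tau=\lfloor\tau_i\rfloor$. We have $G_{j+1}(k)=p_j(k)G_j(k)-\Delta_{j+1}$, which is negative for $1\le k\le\tau$. Also $p_j(\tau)=z_\tau$. For $\tau<k\le\tau_{i+1}$, since $\tau>\tau_i-1$,
\[
p_j(k)\le z_\tau\beta^{k-\tau}\le2^{\rho-2}\beta^{k-\rho\tau}<2^{\rho-2}\beta^{\rho-v_i}=\Delta_{j+1}.
\]
As $G_j(k)\le1$, we get $G_{j+1}(k)<0$ for these $k$ too. This proves the claim.

The door is thus blocked until $\tau=\lfloor\rho^{n-L-1}\rfloor=\Omega(\rho^T)$. For $W\le\tau/2$, Lemma~\ref{lem:trap} and \eqref{eq:z} give $\epsilon^*\le z_{\lceil\tau/2\rceil}=\exp(-\Omega(\rho^T))$.

It remains to sum the one-step losses. The loss is zero when the informed representation is used. Otherwise, up to ties, $\pi_k^+$ differs from $\pi_k$ only at the door in task 1, where it plays $\go$ with probability at most $\beta z_{k-1}$. The loss is then at most $\beta z_{k-1}/2$. At the first memoryless iteration $k_1$, we have $z_{k_1-1}\le\bar z_{k_1}\le\epsilon/\log2$. By \eqref{eq:z}, the losses sum to $O(\epsilon)$. \qed

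\subsection{Propagation of Representation Errors}

Consider any $\epsilon$-run on a problem with at most $A$ actions. Write $Q^k,V^k$ for the true value functions of $\pi_k$. Write $\hat Q^k,\hat V^k$ for the solution of \eqref{eq:dp} at iteration $k$, viewed as functions of the history. Let $d_k(h,a)$ be the total variation distance between $P(\cdot\mid h,a)$ and the prediction of the model at iteration $k$. For a history $h$ at time $t$, define
\[
\xi_k(h)=2T\sum_a\ \sum_{i\in\{k-1,k\}}\E^{\pi_i}\Big[\sum_{t'=t}^{T-1}d_k(h_{t'},a_{t'})\ \Big|\ h_t=h,\ a_t=a\Big].
\]
A \emph{$(k,t)$-hybrid} is a policy that follows $\pi^*$ before time $t$, plays a fixed action at time $t$, and then follows $\pi_{k-1}$ or $\pi_k$. Let $R_{k,t}$ be the largest likelihood ratio of a trajectory under a $(k,t)$-hybrid relative to $\D_k$.

\begin{lemma}\label{lem:sim}
For all $k\ge1$, $t$, $h$ and $a$,
\[
|\hat Q^k(h,a)-Q^k(h,a)|\le\xi_k(h),\qquad
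\hat Q^k(h,a)\ge Q^{k-1}(h,a)-\xi_k(h),\qquad
\E^{\pi^*}\xi_k(h_t)\le3AT^2R_{k,t}\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be $\pi_{k-1}$ or $\pi_k$. It is a function of the representation, so it has model values $\hat Q^\pi,\hat V^\pi$. Let $c$ encode $h$, and put $h'=(h,a,y)$ and $c'=\phi_t(c,a,y)$. Then
\begin{align*}
\hat Q^\pi(c,a)-Q^\pi(h,a)={}&\sum_y\big[\hat P_t(y\mid c,a)-P(y\mid h,a)\big]\big[r+\hat V^\pi(c')\big]\\
&+\sum_yP(y\mid h,a)\big[\hat V^\pi(c')-V^\pi(h')\big].
\end{align*}
The first sum is at most $2Td_k(h,a)$ in absolute value. Unrolling the second gives $|\hat Q^\pi(c,a)-Q^\pi(h,a)|\le\xi_k(h)$. We have $\hat Q^k=\hat Q^{\pi_k}$. We also have $\hat Q^k\ge\hat Q^{\pi_{k-1}}$ by backward induction, because $p\in\B(p)$. This proves the first two claims.

By \eqref{eq:gap} and the inequalities of Pinsker and Jensen, $\E_{\D_k}d_k(h_{t'},a_{t'})\le\sqrt{\epsilon/2}$ for every $t'$. The quantity $\E^{\pi^*}\xi_k(h_t)$ is $2T$ times a sum of at most $2AT$ expectations of $d_k$ under hybrids. Each is at most $R_{k,t}\sqrt{\epsilon/2}$, which proves the third claim.
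\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:kl}}

Fix $h$ and let $a^*=\pi^*(h)$. By Lemmas~\ref{lem:renyi}(a) and \ref{lem:sim},
\begin{align*}
V^k(h)\ge\hat V^k(h)-\xi_k(h)
&\ge(1-q)\sum_a\pi_{k-1}(a\mid h)\hat Q^k(h,a)+q\hat Q^k(h,a^*)-\xi_k(h)\\
&\ge(1-q)V^{k-1}(h)+qQ^k(h,a^*)-2\xi_k(h).
\end{align*}
Let $\lambda=(1-q)/(1-q/2)<1$, and let $K=O(T)$ be the least integer with $2T\,2^T\lambda^K\le\delta/2$. Put $R=\max_{k\le K,\,t<T}R_{k,t}$ and $\bar\xi=3AT^2R\sqrt\epsilon$. For $1\le k\le K$, the errors $e_t^k=\E^{\pi^*}[V^*(h_t)-V^k(h_t)]$ satisfy
\[
e_t^k\le(1-q)e_t^{k-1}+q\,e_{t+1}^k+2\bar\xi,\qquad e_t^0\le2T,\qquad e_T^k=0.
\]
Since $1-q+q\lambda/2=\lambda$, induction on $k$ and on $T-t$ gives
\[
e_t^k\le2T\,2^{T-t}\lambda^k+2(T-t)\bar\xi/q .
\]
Hence $\pi_K$ is $\delta$-optimal whenever
\begin{equation}\label{eq:suffkl}
\epsilon\le\Big(\frac{q\delta}{12AT^3R}\Big)^2 .
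\end{equation}

Let $p_{\min}$ be the smallest action probability in $\pi_0,\dots,\pi_{K-1}$. For every $W$, the mixture $\D_k$ gives $\pi_{k-1}$ weight at least $1/k$, so $R\le Kp_{\min}^{-T}$. Initially all probabilities are at least $1/A\ge1/T$. By Lemma~\ref{lem:renyi}(b), one iteration takes an inverse probability $x$ to at most $e^{(\kappa+1)x}$, which adds $O(1)$ to the height of a tower. Thus $1/p_{\min}\le\tow(O(T))$. For $\gamma>1$, the second part of Lemma~\ref{lem:renyi}(b) gives
\[
\log(1/p_{\min})\le\Big(\frac\gamma{\gamma-1}\Big)^K(\log T+K\kappa)=\exp(O(T)).
\]
Substituting these bounds in \eqref{eq:suffkl} completes the proof. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:ratio}}

\begin{lemma}\label{lem:level}
Take a ratio region. Let $h$ be a history at time $T-j$, let $a^*$ be an action, and let $\eta\in(0,1)$. If $K',K\ge0$ are integers with $K\ge\rho K'+\log_\beta A+\log_\alpha(1/\eta)$, then
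\[
V^K(h)\ge Q^{K'}(h,a^*)-2j\eta-2\sum_{k=K'+1}^K\xi_k(h).
\]
\end{lemma}

\begin{proof}
We suppress $h$. Let $U_{K'}=\{a^*\}$, and for $K'<k\le K$ define
\[
\ell_k=Q^{K'}(a^*)-2\sum_{i=K'+1}^k\xi_i+\xi_k,\qquad U_k=\{a:\hat Q^k(a)\ge\ell_k\}.
\]
Lemma~\ref{lem:sim} gives $a^*\in U_{K'+1}$. It also gives $\hat Q^{k+1}\ge\hat Q^k-\xi_k-\xi_{k+1}$, while $\ell_{k+1}=\ell_k-\xi_k-\xi_{k+1}$. The sets $U_k$ are therefore increasing.

Every action in $U_k$ has a strictly larger model value than every action outside it. So at iteration $k$, either all actions in $U_k$ are at their upper limits, or all other actions are at their lower limits. Otherwise, moving a little mass into $U_k$ would improve the maximizer. With $M_k=\pi_k(U_k)$, it follows that
\[
M_k\ge\beta M_{k-1}\qquad\text{or}\qquad1-M_k\le(1-M_{k-1})/\alpha .
\]
In both cases $M_k\ge M_{k-1}$. Since $M_{K'}\ge\alpha^{-K'}/A$, the first case occurs at most $(\rho-1)K'+\log_\beta A$ times. The second therefore occurs at least $\log_\alpha(1/\eta)$ times, and $1-M_K\le\eta$.

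Let $\ell=\ell_K-\xi_K$, and note that $\ell\le j$. Actions in $U_K$ have $Q^K\ge\ell$ by Lemma~\ref{lem:sim}, and all others have $Q^K\ge-j\ge\ell-2j$. Hence $V^K\ge\ell-2j\eta$.
\end{proof}

Set $\eta_j=\delta/(8j^3)$, $K_0=0$, and $K_j=\lceil\rho K_{j-1}+\log_\beta A+\log_\alpha(1/\eta_j)\rceil$. Then
\[
K_j\le\rho^j\sum_{i\ge1}\rho^{-i}\big(1+\log_\beta A+\log_\alpha(1/\eta_i)\big)=O(\rho^j).
\]
Let $e_j=\E^{\pi^*}[V^*(h_{T-j})-V^{K_j}(h_{T-j})]$, so that $e_0=0$. Lemma~\ref{lem:level} with $a^*=\pi^*(h)$ gives
\[
e_j\le e_{j-1}+2j\eta_j+2\sum_{k=K_{j-1}+1}^{K_j}\E^{\pi^*}\xi_k(h_{T-j}).
\]
Put $K=K_T$, and let $R$ be the maximum of $R_{k,T-j}$ over $1\le j\le T$ and $K_{j-1}<k\le K_j$. Summing over $j$ and applying Lemma~\ref{lem:sim}, we obtain $e_T\le\delta/2+6KAT^2R\sqrt\epsilon$. Hence $\pi_K$ is $\delta$-optimal whenever
\begin{equation}\label{eq:suffratio}
\epsilon\le\Big(\frac{\delta}{12KAT^2R}\Big)^2 .
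\end{equation}

Relative to $\pi_{k-1}$, each of the first $t+1$ actions of a $(k,t)$-hybrid contributes a likelihood ratio of at most $A\alpha^k$, and each later action contributes at most $\beta$. So $R_{k,t}\le k(A\alpha^k)^{t+1}\beta^T$ for every $W$, and
\[
\log R\le\log K+T\log(A\beta)+\log\alpha\cdot\max_{j\le T}\,(T-j+1)K_j=O(\rho^T).
\]
The last step uses $\sup_{i\ge0}(i+1)\rho^{-i}<\infty$. Substituting in \eqref{eq:suffratio} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:replay}}

Let $K$ be as in the corresponding upper bound, and suppose that $W\ge K$. For $k\le K$, the mixture $\D_k$ gives the uniform policy weight at least $1/K$, so $R\le KA^T$. By \eqref{eq:suffkl} and \eqref{eq:suffratio}, an accuracy $\epsilon=A^{-O(T)}$ suffices.

For the converse we use a combination lock. Modify the door problem so that it has $A$ actions, no decoys and no tolls. Let $\go$ descend the ladder in both tasks, and let $x_0$ pay $1$ in task 1 and $-1$ in task 0. The optimal return is $1/2$. Under the uniform policy, the memoryless representation has gap $A^{-(T-3)}\log2$, and all its model values are $0$. The constant sequence $\pi_k=\pi_0$ is therefore an $\epsilon$-run for $\epsilon=A^{-(T-3)}$ and every $W$. Its return is $0$. \qed

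\subsection{The One-Sided Ratio Region}\label{app:last}

Suppose that only $p'(a)\le\beta p(a)$ is imposed. Take a ladder with $n=2$, $\Delta_1=0$, $\Delta_2=1/4$, no decoys, and $A\ge4\beta+1$ actions. Let $k_0$ be the least $k$ with $\beta^k(1-1/A)\ge1$. For $k\le k_0$, exact dynamic programming has
\[
p_1(k)\le\beta^{k_0}/A<\beta/(A-1)\le1/4,
\]
so $x_2$ is blocked until $k_0$. During these iterations the total mass of $\stp$ at $x_2$ is multiplied by $\beta$ until it reaches $1$. Thus $p_2(k_0)=0$, and the constraint keeps this probability at $0$ afterwards. Every iterate has value at most $0$ at $x_2$, while the optimal value is $3/4$.

\end{document}
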